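# On-line randomness: prefix complexity suffices, martingales do not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chernov, Shen, Vereshchagin and Vovk proved an on-line Levin–Schnorr theorem. It characterizes randomness in the presence of side information by a priori complexity or, equivalently, by lower semicomputable supermartingales. We strengthen it, for every computable on-line distribution, to a criterion in terms of on-line prefix complexity. On sequences whose prefixes have probability tending to zero, this complexity gives the randomness deficiency up to an additive constant.

We then show that, unlike in the classical theory, supermartingales cannot be replaced by martingales. For a fair coin with three-valued side information, a partial computable function may predict every toss correctly while all lower semicomputable on-line martingales stay bounded. For computable finite alphabets of side information, the threshold for this effect is given by a series: martingales detect the predictions if the series diverges, and can miss them if it converges to a computable number.

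## 1 Coin tosses and side information

A lottery draws one bit every evening. An auditor, who reads a newspaper every morning, suspects that the draws are rigged. She can support her suspicion in two ways. She can exhibit a short self-delimiting program that reproduces the draws, receiving each newspaper on the day it appears. Or she can get rich by betting on the draws.

If there is no newspaper, the two kinds of evidence are equivalent. Prefix complexity and lower semicomputable martingales both characterize Martin-Löf randomness (see, e.g., [13]). We shall see that with the newspaper the first characterization survives and the second does not.

We use the framework of Chernov, Shen, Vereshchagin and Vovk [7]. A *vertex* is a finite sequence $v=(X_1,b_1,\ldots,X_n,b_n)$, where the $X_i$ are strings (the side information) and the $b_i$ are bits. Its length is $|v|=n$. We write $\Lambda$ for the empty vertex and $vXb$ for an extension of $v$ by one round. For an infinite sequence $\omega=X_1,b_1,X_2,b_2,\ldots$, the prefix of length $n$ is denoted by $\omega_n$. The sequences with a given prefix form a *cone*. Logarithms are binary.

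An *on-line distribution* is a non-negative function $P$ on vertices such that $P(\Lambda)=1$ and
$$P(v)=P(vX0)+P(vX1)\quad\text{for all } v \text{ and } X.$$
The *fair coin* is $P(v)=2^{-|v|}$. With $\ge$ in the displayed formula we get an *on-line semimeasure*. Among lower semicomputable on-line semimeasures there is one, $A$, that is maximal up to a constant factor, and $KA=-\log A$ is the *on-line a priori complexity* [7].

For positive $P$, put $P(b\mid vX)=P(vXb)/P(v)$. An *on-line martingale* is a non-negative real function $V$ such that
$$V(v)=P(0\mid vX)V(vX0)+P(1\mid vX)V(vX1)\quad\text{for all } v \text{ and } X.$$
With $\ge$ we get an *on-line supermartingale*. The initial value of a lower semicomputable martingale is not required to be computable.

A *strategy* $\sigma$ of the environment is an arbitrary function that chooses the next string $X$ at every vertex. Let $T_\sigma$ be the set of vertices that agree with $\sigma$. Together with $P$, a strategy determines a probability measure on infinite sequences. We write $\Pr_\sigma$ and $\mathrm E_\sigma$ for probability and expectation under it.

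A sequence $\omega$ is *non-random* if some algorithm, given a rational $\varepsilon>0$, enumerates cones whose union contains $\omega$ and has probability at most $\varepsilon$ under every strategy. Otherwise $\omega$ is *on-line ML-random*. This is the definition of [7], with upper probability written in its game form [7, Theorem 1]. Our starting point is the following result.

**Theorem 1** ([7, Theorem 7]). *Let $P$ be a computable on-line distribution. A sequence $\omega$ is on-line ML-random if and only if $KA(\omega_n)\ge-\log P(\omega_n)-O(1)$.*

The equivalence of tests and supermartingales behind this theorem was extended to real-valued forecasts by Vovk and Shen [14]. De Cooman, Persiau and De Bock [8] proved it for interval forecasts, under computability and non-degeneracy assumptions. These results enlarge the class of probabilistic assumptions, but the evidence of non-randomness is still a supermartingale. We ask which more concrete evidence can be guaranteed.

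In Sections 2 and 3 we obtain short halting programs. In Sections 4–6 we study martingales. A remark after the proof of Theorem 1 in [7] observes that the construction used there does not produce a martingale. We show that no construction can, already for the fair coin, and we measure how much martingales can miss.

## 2 On-line prefix complexity *KP*

An *on-line machine* is a deterministic machine with a one-way program tape that holds an infinite bit sequence $\alpha$. In each round the machine either halts, or requests the next string $X$ and then outputs a bit. It may read further bits of $\alpha$ at any moment, and it may compute forever. We say that it *halts at* $v=(X_1,b_1,\ldots,X_n,b_n)$ if, when its requests are answered by $X_1,\ldots,X_n$, it outputs $b_1,\ldots,b_n$ and then halts.

Let $U$ be the machine that reads a block $0^e1$ from the tape and then simulates the $e$th on-line machine on the rest of the tape.

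**Definition.** The *on-line prefix complexity* $KP(v)$ is the least number of program bits read in a run of $U$ that halts at $v$. By $m(v)$ we denote the probability that $U$ halts at $v$ when $\alpha$ is uniformly distributed.

Any other machine improves $KP$ by at most an additive constant and $m$ by at most a constant factor. If all $X_i$ are empty, $KP$ is the usual prefix complexity of $b_1\ldots b_n$ up to $O(1)$. The machine may use the side information to decide when to stop, as in the stopping time complexity of Vovk and Pavlovic (see [1]).

The function $m$ is lower semicomputable, and
$$0<2^{-KP(v)}\le m(v)\le O(A(v)). \tag{1}$$
For the last inequality, note that the probability that $U$ outputs the bits of $v$, whether or not it halts afterwards, is a lower semicomputable on-line semimeasure. Also,
$$\sum_{v\in T_\sigma}m(v)\le1\quad\text{for every strategy }\sigma, \tag{2}$$
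because a run of $U$ against $\sigma$ halts at no more than one vertex. The sum of $m(v)$ over *all* vertices is infinite.

## 3 The randomness criterion for *KP*

Off-line, the precise form of the Levin–Schnorr theorem is Gács's formula for the randomness deficiency [9] (see also [5, Section 2.4]). It implies the ample excess lemma of Miller and Yu [11]. We prove on-line versions of both. Fix a computable on-line distribution $P$. A positive number divided by zero is understood as $+\infty$.

**Definition.** A *test* is a function $t$ from infinite sequences to $[0,+\infty]$ with two properties. First, for rational $r$ the set $\{t>r\}$ is a union of cones that can be enumerated uniformly in $r$. Second, $\mathrm E_\sigma t\le1$ for every strategy $\sigma$.

**Theorem 2.** *The function $t_P(\omega)=\sum_{n\ge0} m(\omega_n)/P(\omega_n)$ is a test. For every test $t$ there is a constant $c$ such that*

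(a) *$t(\omega)\le c\,\sup_n m(\omega_n)/P(\omega_n)$ for all $\omega$;*

(b) *$t(\omega)\le c\,\sup_n 2^{-KP(\omega_n)}/P(\omega_n)$ for all $\omega$ with $P(\omega_n)\to0$.*

Thus $t_P$ is a maximal test up to a constant factor, and $\log t_P$ is the on-line *randomness deficiency*. By (1) and (b), on all sequences with $P(\omega_n)\to0$ we have
$$\log t_P(\omega)=\sup_n\,[-\log P(\omega_n)-KP(\omega_n)]+O(1)=\log\sum_n\frac{2^{-KP(\omega_n)}}{P(\omega_n)}+O(1),$$
with constants that do not depend on $\omega$.

The off-line proof cuts a test into weighted requests and gives each request one program by the Kraft–Chaitin lemma. We keep the first step. The lemma is not available, since the total weight of our requests may be infinite. Instead we give each request a set of tapes that may consist of many small pieces. The machine then continues past the requested vertex until the small size of the pieces no longer matters.

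**Proof.** The function $t_P$ is lower semicomputable, and by (2) we have $\mathrm E_\sigma t_P\le\sum_{v\in T_\sigma}m(v)\le1$. So it is a test. Now let $t$ be any test.

*Requests.* For each integer $h\ge0$, write $\{t>2^h\}$ effectively as a union of disjoint cones. To do this, call $v$ covered if a cone rooted at a prefix of $v$ appears within $|v|$ steps of the enumeration, and take the minimal covered vertices. Enumerate all the resulting pairs (root, $h$), without repetitions, as $(u_1,h_1),(u_2,h_2),\ldots$ For every $\sigma$,
$$\sum_{j:\,u_j\in T_\sigma}2^{h_j}P(u_j)=\sum_{h\ge0}2^h\,{\Pr}_\sigma[t>2^h]\le2\,\mathrm E_\sigma t\le2.$$
Compute dyadic rationals $r_j$ with
$$2^{h_j-2}P(u_j)<r_j\le2^{h_j-2}P(u_j)+2^{-j-1}.$$
For every $\sigma$, the sum of the $r_j$ with $u_j\in T_\sigma$ is at most $1$.

*Allocation.* This step adapts the memory allocation in [7, Theorem 3]. At stage $s$ we have seen $s$ requests. Let $S_s(v)=S'_s(v)=0$ unless $v$ is a prefix of one of $u_1,\ldots,u_s$. On these finitely many prefixes define, starting with the longest ones,
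$$S'_s(v)=\max_X\,[S_s(vX0)+S_s(vX1)],\qquad S_s(v)=S'_s(v)+\sum_{j\le s,\ u_j=v}r_j .$$
These numbers are dyadic and do not decrease with $s$. Considering a strategy that always chooses a maximizing $X$, we see that $S_s(\Lambda)\le1$.

We maintain clopen sets of tapes $R(v)$, $R'(v)$ and $Z_j$ (for $j\le s$) of measures $S_s(v)$, $S'_s(v)$ and $r_j$. The sets never shrink, and they satisfy two conditions:

- $R'(v)$ and the sets $Z_j$ with $u_j=v$ are pairwise disjoint subsets of $R(v)$;
- for each $X$, the sets $R(vX0)$ and $R(vX1)$ are disjoint subsets of $R'(v)$.

Sets that correspond to different $X$ may overlap. To pass to stage $s$, first enlarge $R(\Lambda)$. Once $R(v)$ has its new measure, the formula for $S_s(v)$ shows that there is room to enlarge $R'(v)$ and, if $u_s=v$, to create $Z_s$. The formula for $S'_s(v)$ then shows that for each $X$ there is room to enlarge $R(vX0)$ and $R(vX1)$. Proceeding away from the root, we finish after finitely many steps. Choose computably $0=\ell_0\le\ell_1\le\ldots$ so that all the sets at stage $s$ depend only on the first $\ell_s$ bits of the tape.

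*The first machine.* The machine keeps a stage counter $s$, initially $0$, and has always read exactly $\ell_s$ bits of $\alpha$. At a vertex $v$ it increases $s$ until, at the current stage, $\alpha$ belongs to $R'(v)$ or to some $Z_j$ with $u_j=v$. In the second case it halts. In the first case it requests $X$, increases $s$ until $\alpha\in R(vXb)$ for some $b$, and outputs this $b$.

Let $\alpha\in Z_j$. By stage $j$, the tape $\alpha$ belongs to $R(v)$ for all prefixes $v$ of $u_j$ and to $R'(v)$ for all proper prefixes. By disjointness it never belongs to a competing set. So the machine halts at $u_j$, knowing $j$ and having read $\ell_j$ bits. Hence $2^{h_j}P(u_j)\le 4r_j=O(m(u_j))$.

If $t(\omega)>2^h$, some request with $h_j=h$ has $u_j$ on $\omega$. This proves (a) when $t(\omega)>1$. When $t(\omega)\le1$, both (a) and (b) follow from the term $n=0$.

*The second machine.* It behaves like the first one, but on finding $\alpha\in Z_j$ it continues as follows. The set $Z_j$ consists of $r_j2^{\ell_j}$ cylinders of length $\ell_j$, which we number from zero. If $\alpha$ lies in cylinder number $i$, let
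$$y=2^{-\ell_j}\,(i+0.\alpha_{\ell_j+1}\alpha_{\ell_j+2}\ldots).$$
Every $y\in[0,r_j)$ is obtained from some $\alpha\in Z_j$. For $\ell\ge\ell_j$, the first $\ell$ bits of $\alpha$ determine $y$ within $2^{-\ell}$.

The machine treats $y$ as an arithmetic code. To every vertex $w$ extending $u_j$ assign an interval $J(w)$ of length $2^{h_j-2}P(w)$. The interval $J(u_j)$ starts at $0$, and for each $X$ the intervals $J(wX0)$ and $J(wX1)$ are the left and right parts of $J(w)$. All endpoints are uniformly computable.

At a vertex $w$, starting with $w=u_j$, the machine first decides whether to halt. It uses a computable rule, depending only on $j$ and $w$, that halts if $|J(w)|<2^{-\ell_j-1}$ and does not halt if $|J(w)|>2^{-\ell_j}$.

If it does not halt, it requests $X$ and compares $y$ with the point $z$ that separates $J(wX0)$ from $J(wX1)$. Having read $\ell$ bits, it approximates both numbers within $2^{-\ell}$. If the approximations differ by more than $2^{1-\ell}$, it knows on which side of $z$ the point $y$ lies, and outputs the corresponding bit. Otherwise it reads one more bit and tries again. The comparison succeeds whenever $|y-z|>2^{2-\ell}$.

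Now let $P(\omega_n)\to0$. If some $P(\omega_n)$ is zero, (b) is trivial, so assume that none is. Let $t(\omega)>2^h$, and take a request with $h_j=h$ and $u_j$ on $\omega$. Let $w$ be the first vertex of $\omega$, from $u_j$ on, at which the rule says to halt. Put $\lambda=|J(w)|$, so that $0<\lambda\le2^{-\ell_j}$. Choose $\alpha\in Z_j$ for which $y$ is the midpoint of $J(w)$.

Every separating point on the way from $u_j$ to $w$ is at distance at least $\lambda/2$ from $y$. So all comparisons give the bits of $w$, and they succeed once $\ell>\log(1/\lambda)+3$. The machine halts at $w$ having read at most $\log(1/\lambda)+4$ bits. Therefore
$$KP(w)\le-\log P(w)-h+O(1),$$
which proves (b). $\square$

The criterion itself needs no assumption on $P(\omega_n)$.

**Theorem 3.** *For every computable on-line distribution $P$ and every $\omega$, the following are equivalent:*

(i) *$\omega$ is on-line ML-random;*

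(ii) *$KP(\omega_n)\ge-\log P(\omega_n)-O(1)$;*

(iii) *$\sum_n2^{-KP(\omega_n)}/P(\omega_n)<\infty$.*

**Proof.** First, $\omega$ is non-random if and only if $t_P(\omega)=\infty$. Indeed, the sets $\{t_P>1/\varepsilon\}$ have probability at most $\varepsilon$ under every strategy. Conversely, let $\omega$ be non-random, and add up the indicators of its covers for $\varepsilon=1/2,1/4,\ldots$ The sum is a test that is infinite at $\omega$, and $t_P$ dominates it up to a constant factor.

So (i) implies (iii) by (1), and (iii) clearly implies (ii). Assume (ii). If $P(\omega_n)\to0$, then $t_P(\omega)<\infty$ by Theorem 2(b). Otherwise $P(\omega_n)\ge p>0$ for all $n$, and $t_P(\omega)\le1/p$ by (2). $\square$

**Remarks. 1.** Since $KA\le KP+O(1)$, the implication (ii)$\Rightarrow$(i) strengthens the "if" part of Theorem 1. Together, the two theorems give the criterion for every complexity between $KA$ and $KP$. One example is on-line monotone complexity, defined like $KP$ but without requiring the machine to halt.

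**2.** It is essential that the program is read during the interaction. Let $KP^0(v)$ be the least ordinary prefix complexity $K(p)$ of an interactive program $p$, without a program tape, that halts at $v$. For the fair coin there is a non-random $\omega$ with $KP^0(\omega_n)\ge n$ for all $n$.

Indeed, $\sum_p2^{-K(p)}<1$. So the counting function $s(n)=|I\cap[1,n]|$ of a sufficiently sparse infinite set $I$ satisfies $\sum_p2^{s(K(p))-K(p)}<1$. For $n\in I$ let $X_n=1$ and $b_n=0$. For other $n$ let $X_n=0$ and toss a coin for $b_n$. Every resulting $\omega$ is non-random, since a gambler can double her capital whenever $X_n=1$. With this side information, each $p$ halts at no more than one vertex. If the length $n$ of this vertex exceeds $K(p)$, it lies on $\omega$ with probability at most $2^{s(n)-n}\le2^{s(K(p))-K(p)}$. With positive probability this happens for no $p$.

## 4 What on-line martingales can detect

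Off-line, a test is turned into a martingale by taking conditional probabilities of its open sets. On-line, we can do the same in another probability space, the space of functions that answer side information with bits. Such random on-line functions and their hitting probabilities were studied by Cenzer and Porter [6]. The estimate below adapts Lyons's bound for percolation on trees [10], with a supermartingale taking the place of conductances.

Let $P$ be computable and positive. For every vertex $v$, let $\rho(\cdot\mid v)$ be a probability distribution on strings, computable uniformly in $v$. Put $\rho(\Lambda)=1$ and $\rho(vXb)=\rho(v)\rho(X\mid v)$. For a supermartingale $V$ and a vertex $v$ with prefixes $v_0,\ldots,v_n=v$, define
$$V^\rho(v)=V(v)\rho(v)+\sum_{i<n}V(v_i)\,[\rho(v_i)-\rho(v_{i+1})].$$
This is the expected capital of a gambler who guesses the side information according to $\rho$, follows $V$ while her guesses are right, and quits at her first mistake.

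**Theorem 4.** *Let $P$ and $\rho$ be as above, and let $V$ be a lower semicomputable on-line supermartingale. There is a lower semicomputable on-line martingale that tends to infinity along every sequence on which $V^\rho$ is unbounded.*

Without side information $V^\rho=V$, and we recover the classical statement.

**Proof.** We may assume that $V(\Lambda)\le1$. For all pairs $(v,X)$ choose independent bits $g(v,X)$ with distributions $P(\cdot\mid vX)$. Call $\Lambda$ *open*, and call $vXb$ open if $v$ is open and $g(v,X)=b$. For an integer $L>0$, let $U_L$ be the enumerable set $\{v:V^\rho(v)>L\}$. Let $H_L$ be the event that some vertex of $U_L$ is open.

**Lemma 1.** $\Pr[H_L]\le2/L$.

**Proof of Lemma 1.** It suffices to treat a finite subset $U'$ of $U_L$. Let $\pi(v)$ be the probability, given that $v$ is open, that some vertex of $U'$ extending $v$ (possibly $v$ itself) is open. Put
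$$x(v)=V(v)\rho(v),\qquad r(v)=L-V^\rho(v)+x(v).$$
Then $r(\Lambda)=L$, and $v\in U_L$ exactly when $x(v)>r(v)$. We prove by induction towards the root that
$$\pi(v)\le2x(v)/r(v)\quad\text{whenever } r(v)>0.$$

Write $x=x(v)$, $r=r(v)$ and $\rho_X=\rho(X\mid v)$. The claim is clear if no vertex of $U'$ extends $v$, or if $x\ge r/2$. So let $x<r/2$. Then $v\notin U'$, and $r(vXb)=r-x+x\rho_X>0$. The induction hypothesis and the supermartingale inequality give
$$y_X:=\sum_bP(b\mid vX)\,\pi(vXb)\le\frac{2x\rho_X}{r-x+x\rho_X}<1 .$$
By independence, $1-\pi(v)=\prod_X(1-y_X)$, where only finitely many $y_X$ are non-zero.

Consider the increasing function $\psi(y)=y/(2-y)$ on $[0,1]$. It satisfies
$$\psi\bigl(1-(1-y)(1-y')\bigr)=\frac{\psi(y)+\psi(y')}{1+\psi(y)\psi(y')}\le\psi(y)+\psi(y').$$
Hence
$$\psi(\pi(v))\le\sum_X\psi(y_X)\le\sum_X\frac{x\rho_X}{r-x}=\frac{x}{r-x}=\psi(2x/r).$$
This completes the induction, and at the root we get $\pi(\Lambda)\le2/L$. $\square$

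Let $M_L(v)=\Pr[H_L\mid v\text{ is open}]$. Conditioning on $g(v,X)$ shows that $M_L$ is an on-line martingale. It is lower semicomputable uniformly in $L$, since finite parts of $U_L$ give computable approximations from below. It equals $1$ at every vertex that has a prefix in $U_L$.

The sum $M=\sum_{j\ge1}M_{2^j}$ satisfies $P(v)M(v)\le M(\Lambda)\le2$, so it is finite everywhere. If $V^\rho$ is unbounded on $\omega$, every summand eventually equals $1$ along $\omega$. $\square$

## 5 The threshold for martingales

From now on $P$ is the fair coin. Theorem 4 charges the gambler for guessing the side information, which may look wasteful. We show that this loss cannot be avoided.

Muchnik [12] and Barmpalias and Liu [3, 4] constructed non-random bit sequences that defeat all lower semicomputable supermartingales betting on alternate bits. Those results compare on-line supermartingales with unrestricted ones. Here we compare martingales and supermartingales that bet on the same bits and see the same information. In the positive direction, for one-bit side information, [4, Theorem 1.2] gives a successful on-line martingale when the whole sequence $X_1b_1X_2b_2\ldots$ has effective dimension less than $1/2$.

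Identify strings with positive integers. Fix a computable sequence $k_1,k_2,\ldots$ of positive integers, and let $N_n=k_1\cdots k_n$, with $N_0=1$. Call $\omega$ *$k$-bounded* if $X_n\le k_n$ for all $n$. Fix also an infinite decidable set $F$ of positive integers, and let $d(n)=|F\cap[1,n]|$.

**Definition.** A sequence $\omega$ is *$F$-predictable* if there is a partial computable function $f$ such that $f(\omega_{n-1},X_n)$ is defined and equals $b_n$ for every $n\in F$.

For such a sequence $KA(\omega_n)\le n-d(n)+O(1)$, because a probabilistic machine can use $f$ in the rounds from $F$ and toss a coin in the others. So by Theorem 1 it is not on-line ML-random. Whether martingales can notice this depends on the series
$$\Sigma=\sum_{n\in F}\frac{2^{d(n)}}{N_n}.$$

**Theorem 5.** *Let $P$ be the fair coin, and let $k_n$ and $F$ be as above.*

(a) *If $\Sigma=\infty$, there is a lower semicomputable on-line martingale that tends to infinity on every $k$-bounded $\omega$ with $KA(\omega_n)\le n-d(n)+O(1)$. In particular, it does so on every $k$-bounded $F$-predictable sequence.*

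(b) *If $\Sigma$ is a finite computable number, there is a $k$-bounded $F$-predictable sequence on which every lower semicomputable on-line martingale is bounded.*

**Proof of (a).** Apply Theorem 4 to $V(v)=2^{|v|}A(v)$, with $\rho$ uniform on $\{1,\ldots,k_n\}$ in round $n$. Put $D_n=2^{d(n)}$. By assumption $V(\omega_n)\ge cD_n$ for some $c>0$. Summation by parts gives
$$\frac{V^\rho(\omega_n)}{c}\ge\frac{D_n}{N_n}+\sum_{i<n}D_i\Bigl(\frac1{N_i}-\frac1{N_{i+1}}\Bigr)=1+\frac12\sum_{i\in F,\ i\le n}\frac{D_i}{N_i},$$
and the right-hand side tends to infinity. $\square$

Part (b) is proved in the next section. First we list some consequences. Call a sequence *martingale-random* if all lower semicomputable on-line martingales are bounded on it.

**Theorem 6.** *Let $P$ be the fair coin.*

(a) *For computable $k_n$, martingale-randomness and on-line ML-randomness coincide on $k$-bounded sequences if and only if $k_n=1$ for all but finitely many $n$.*

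(b) *With three-valued side information, there is a martingale-random sequence in which one partial computable function predicts all the bits $b_n$.*

(c) *With two-valued side information, every martingale-random sequence satisfies $\sum_n2^{-KA(\omega_n)}<\infty$. So none has $KA(\omega_n)\le\log n+\log\log n+O(1)$. On the other hand, some have $KA(\omega_n)\le\log n+2\log\log n+O(1)$.*

**Proof.** (a) An on-line ML-random sequence is martingale-random by Theorem 1 and the maximality of $A$. If $N_n$ is bounded, take $V$ and $\rho$ as in the preceding proof. Along a $k$-bounded sequence $V^\rho\ge V/\max_nN_n$, so Theorems 1 and 4 give the converse. If $N_n$ is unbounded, compute $i_1<i_2<\ldots$ with $N_{i_j}\ge4^j$, and apply Theorem 5(b) to $F=\{i_1,i_2,\ldots\}$.

(b) Let $k_n=3$ and let $F$ contain all positive integers. Then $\Sigma=2$.

(c) For $k_n=2$ we have $V^\rho(\omega_n)=A(\omega_n)+\frac12\sum_{i<n}A(\omega_i)$, and Theorem 4 gives the convergence. For the last claim, let $F$ be the complement of $\{\lceil2^j/j^2\rceil:j\ge7\}$. Then $n-d(n)=\log n+2\log\log n+O(1)$. The terms of $\Sigma$ are $O(1/(n\log^2n))$, so its sum is computable. $\square$

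## 6 A predictable sequence that defeats all martingales

We now prove Theorem 5(b). The idea is to try the values of the side information one after another. For the first value we predict a bit on which the current approximation of the martingale does not gain, and we explore that branch. If a later approximation becomes too large there, we pass to the second value and make a prediction against the new approximation.

A supermartingale can keep capital in reserve in the second branch until the prediction is known. A martingale must already have distributed that capital, so each new branch costs it new money. The value $X_n$ tells the predictor how many branches have failed, and this allows it to repeat the search. Searching with backtracking against growing approximations is in the spirit of the games in [12, 3].

**Listing the martingales.** A *portfolio* is a program that computes non-negative rationals $a_1,a_2,\ldots$ with sum at most $1$, and rationals $\beta_i(v,X)\in[0,1]$. It determines martingales $\Delta_i$ by
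$$\Delta_i(\Lambda)=a_i,\qquad\Delta_i(vX0)=2\beta_i(v,X)\Delta_i(v),\qquad\Delta_i(vX1)=2(1-\beta_i(v,X))\Delta_i(v).$$
Let $W_s=\Delta_1+\cdots+\Delta_s$, with $W_0=0$.

We allow partial programs, and we release $a_i$ only after computing $a_1,\ldots,a_i$ and checking their sum. Then the portfolios can be listed effectively, with indices $e=1,2,\ldots$ For the analysis only, replace undefined $a_i$ by $0$ and undefined $\beta_i(v,X)$ by $1/2$. Every index $e$ now gives martingales $W_{e,s}$ with these properties:

- $W_{e,s}(v)\le2^{|v|}$;
- $W_{e,s'}-W_{e,s}$ is a non-negative martingale for $s'\ge s$;
- the computation of $W_{e,s}(v)$ either returns the correct value or does not terminate, and it terminates if portfolio $e$ is total.

The next lemma is essentially the decomposition in [2] and [4, Lemma 2.1(a)]. We include a proof for our tree.

**Lemma 2.** *For every lower semicomputable on-line martingale $V$ there are a total portfolio $e$ and a constant $C$ such that $V\le C\lim_sW_{e,s}$.*

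**Proof.** Let $V'=(V+1)/C$, where the integer $C$ is so large that $V'(\Lambda)\le1$. Choose a computable sequence of positive rationals $a_s$ with sum $V'(\Lambda)$. We construct the $\Delta_s$ in turn, keeping $V'-W_s$ strictly positive at all vertices.

Suppose that $Y=V'-W_{s-1}$ is positive. It is a lower semicomputable martingale, and $\Delta_s(\Lambda)=a_s<Y(\Lambda)$. Given $\Delta_s(v)<Y(v)$ and $X$, search for a rational $\beta\in(0,1)$ with
$$2\beta\Delta_s(v)<Y(vX0),\qquad2(1-\beta)\Delta_s(v)<Y(vX1).$$
The real number $Y(vX0)/(2Y(v))$ satisfies these strict inequalities, so the search succeeds. Let $\beta_s(v,X)=\beta$.

The non-negative martingales $V'-W_s$ tend to zero at the root, and hence at every vertex. $\square$

**Declaring which portfolios are total.** The predictor must not wait for a partial portfolio. Supplying totality information at sparse positions is a standard device in the study of computable randomness (cf. [13, Chapter 7]). We put this information into the $X_n$.

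Since $F$ is infinite and $\Sigma$ is finite, $N_n\to\infty$. Since $\Sigma$ is computable, we can compute *marked* rounds $n_1<n_2<\ldots$ such that
$$k_{n_e}\ge2,\qquad\sum_{n\in F,\ n\ge n_e}D_n/N_n\le6^{-e},$$
where again $D_n=2^{d(n)}$.

In an unmarked round let $k'_n=k_n$; the values $1,\ldots,k'_n$ form a single *group*. In a marked round let $k'_n=\lfloor k_n/2\rfloor\ge k_n/3$; there are two groups, $\{1,\ldots,k'_n\}$ and $\{k'_n+1,\ldots,2k'_n\}$. We consider only vertices in which every $X_n$ belongs to a group. A vertex $v$ *declares $e$ total* if $n_e\le|v|$ and $X_{n_e}$ belongs to the second group.

Let $N'_n=k'_1\cdots k'_n$. For $n_e\le n<n_{e+1}$ we have $N'_n\ge3^{-e}N_n$. Hence $\sum_{n\in F}D_n/N'_n$ is still finite.

**The parameters.** Put
$$R_n=\frac{D_n}{N'_n}+\sum_{j>n}\frac{D_j-D_{j-1}}{N'_j},\qquad c_n=\frac{D_n}{N'_nR_n}\in(0,1].$$
Let $y_n=c_n/2$ for $n\in F$, and $y_n=c_n$ otherwise. We have
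$$R_{n-1}-R_n=D_{n-1}\Bigl(\frac1{N'_{n-1}}-\frac1{N'_n}\Bigr)\ge0.$$
Multiplying by $N'_{n-1}/D_{n-1}$ and writing $k=k'_n$, we get $1/c_{n-1}=1/(ky_n)+1-1/k$. Therefore
$$1-c_{n-1}=\frac{1-y_n}{1+(k-1)y_n}\ge(1-y_n)^{k}. \tag{3}$$
The inequality holds because $(1-y)^{k-1}(1+(k-1)y)\le(1-y^2)^{k-1}\le1$ for $y\in[0,1]$.

Fix an integer $B\ge R_0$, so that $c_n\ge1/(BN_n)$. Define the computable rationals
$$\varepsilon_e=\frac{2^{-e-n_e}}{BN_{n_e}},\qquad\theta_n=1+\sum_{e:\ n_e\le n}2^{-e}<2.$$
For every vertex $w$ of length $n_e$ and every $s$,
$$\varepsilon_eW_{e,s}(w)\le2^{-e}c_{n_e}. \tag{4}$$
For a vertex $v$, let $W^v_s$ be the martingale $\sum_e\varepsilon_eW_{e,s}$, where the sum is over the finitely many $e$ that $v$ declares total.

**The search.** We define a recursive procedure $\mathrm{Search}(v,t)$, where $v$ is a vertex of length $n-1$ and $t$ is a stage number. It runs the following processes in parallel, in a fixed deterministic way. It returns the result of the first process to finish, and it may run forever.

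(I) For $s=t,t+1,\ldots$ compute $W^v_s(v)$. Return $s$ as soon as $W^v_s(v)\ge\theta_{n-1}$.

(II) There is one such process for each group of round $n$. Let $X^1,\ldots,X^k$ be the elements of the group, where $k=k'_n$, and let $t_0=t$. For $j=1,\ldots,k$ compute $t_j$ as follows, and then return $t_k$.

- If $n\in F$, find the least bit $b$ with $W^v_{t_{j-1}}(vX^jb)\le W^v_{t_{j-1}}(v)$, and let $t_j=\mathrm{Search}(vX^jb,t_{j-1})$.
- If $n\notin F$, let $t_j$ be the maximum of $\mathrm{Search}(vX^j0,t_{j-1})$ and $\mathrm{Search}(vX^j1,t_{j-1})$.

The next lemma says that the search gives up a vertex only after the capital there has covered a definite fraction of its distance to the threshold. The declarations in $v$ need not be true.

**Lemma 3.** *If $\mathrm{Search}(v,t)$ returns $t'$, then $t'\ge t$ and*
$$W^v_{t'}(v)-W^v_t(v)\ge c_{|v|}\bigl(\theta_{|v|}-W^v_t(v)\bigr).$$

**Proof.** We use induction on the running time, which gives $t'\ge t$ at once. Let $|v|=n-1$. Write $W_s=W^v_s$ and $G_s=\theta_{n-1}-W_s(v)$. The numbers $G_s$ do not increase, and we must show that $G_{t'}\le(1-c_{n-1})G_t$.

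This is clear if $G_t\le0$, so let $G_t>0$. If process (I) returned $t'$, then $G_{t'}\le0$ and we are done. Suppose that a process (II) returned $t'=t_k$. By (3), it suffices to prove that
$$G_{t_j}\le(1-y_n)\,G_{t_{j-1}}\qquad(j=1,\ldots,k). \tag{5}$$

Fix $j$, and write $s=t_{j-1}$ and $s'=t_j$. Let $w=vX^jb$ be a vertex on which a recursive call is made in step $j$. This call returns a stage not greater than $s'$. By the induction hypothesis and monotonicity,
$$W^w_{s'}(w)-W^w_s(w)\ge c_n\bigl(\theta_n-W^w_s(w)\bigr).$$
We deduce that
$$W_{s'}(w)-W_s(w)\ge c_n\bigl(\theta_{n-1}-W_s(w)\bigr). \tag{6}$$
If round $n$ is unmarked, this is the same inequality. If $n=n_e$, then $\theta_n=\theta_{n-1}+2^{-e}$. Also $W^w_i(w)=W_i(w)+E_i$ for every stage $i$, where $0\le E_i\le2^{-e}c_n$ by (4). So the left-hand side of (6) is at least
$$c_n\bigl(\theta_{n-1}-W_s(w)\bigr)+(2^{-e}c_n-E_{s'})+(1-c_n)E_s ,$$
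and the last two terms are non-negative.

If $n\notin F$, then (6) holds for both values of $b$. Averaging gives $W_{s'}(v)-W_s(v)\ge c_nG_s$.

If $n\in F$, then $W_s(w)\le W_s(v)$ by the choice of $b$. Since $W_{s'}-W_s$ is a non-negative martingale,
$$W_{s'}(v)-W_s(v)\ge\tfrac12\bigl(W_{s'}(w)-W_s(w)\bigr)\ge\tfrac12c_nG_s .$$
In both cases $G_s-G_{s'}\ge y_nG_s$, which is (5). $\square$

**Proof of Theorem 5(b).** We construct vertices $\omega_n$ and stages $\tau_n$ with two properties. The call $\mathrm{Search}(\omega_n,\tau_n)$ does not terminate. And among the $e$ with $n_e\le n$, the vertex $\omega_n$ declares total exactly the total portfolios.

Start with $\omega_0=\Lambda$ and $\tau_0=0$. Here $W^\Lambda_s=0$ for all $s$, while $c_0\theta_0>0$. By Lemma 3, the call does not terminate.

Given $v=\omega_{n-1}$ and $\tau_{n-1}$, consider process (II) for the only group of round $n$ or, if the round is marked, for the group that makes a true declaration. This process does not finish. All its computations of values of $W^v_s$ terminate, since only total portfolios are involved. So it reaches a call $\mathrm{Search}(vX^jb,t_{j-1})$ that does not terminate. Let $\omega_n=vX^jb$ and $\tau_n=t_{j-1}$. This defines a $k$-bounded sequence $\omega$.

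*All martingales are bounded on $\omega$.* Process (I) of $\mathrm{Search}(\omega_n,\tau_n)$ never finishes, although each of its computations terminates. Hence $W^{\omega_n}_s(\omega_n)<2$ for all $s\ge\tau_n$. For total $e$ and $n\ge n_e$ it follows that $\lim_sW_{e,s}(\omega_n)\le2/\varepsilon_e$. By Lemma 2, every lower semicomputable on-line martingale is bounded on $\omega$.

*The sequence is $F$-predictable.* The stage $\tau_i$ can be computed from $\omega_{i-1}$, $\tau_{i-1}$ and $X_i$. Namely, run process (II) of $\mathrm{Search}(\omega_{i-1},\tau_{i-1})$ for the group that contains $X_i$, until the turn of $X^j=X_i$ comes. By construction it does come, and then $\tau_i=t_{j-1}$. So, given $\omega_{n-1}$ and $X_n$, an algorithm can compute $\tau_1,\ldots,\tau_n$ in turn. For $n\in F$ it outputs the bit that the process selects for $X_n$, and this bit is $b_n$. $\square$

**Remarks. 1.** The computability of $\Sigma$ was used only to place the marked rounds. We do not know whether Theorem 5(b) holds when $\Sigma$ is finite but not computable.

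Against a single martingale no marked rounds are needed. Take its total portfolio $e$ and a rational $\varepsilon$ with $0<\varepsilon<c_0$. Let $\theta_n=1$, and let $W^v_s=\varepsilon W_{e,s}$ for all $v$. By Lemma 3 the call at the root again does not terminate, and the rest of the proof is unchanged. This gives an exact dichotomy: some single lower semicomputable on-line martingale is unbounded on all $k$-bounded $F$-predictable sequences if and only if $\Sigma=\infty$.

**2.** A martingale on bit sequences that bets only on every second bit extends to an on-line martingale: let it stop betting after any $X$ outside the two-letter alphabet. So Theorem 6(c) also separates martingales from supermartingales in the parity-restricted setting of [12, 4]. Lemma 2.1(b) of [4] converts an unbounded parity-restricted strategy into one that tends to infinity, and it is stated for supermartingales as well. Our result shows that in that case the new strategy must also be allowed to be a supermartingale.
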